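# Constant-Factor Approximation and Hardness for Assortment Optimization under the Single Transition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov chain choice model with single transition of Nip, Wang and Wang. A customer whose desired product is unavailable is shown a set of substitutes selected by the seller, and then buys one of them or leaves. Those authors proved that assortment optimization in this model is strongly NP-hard. Their general performance guarantee, for revenue-ordered assortments, tends to zero as the revenues spread out.

We show that a constant fraction of the optimal revenue can be obtained on every instance. One pass over the products earns half of the optimum, and a combination with a directed cut algorithm earns a fraction 0.505. The full guarantee is strictly larger than the earlier one unless all revenues are equal. We also prove that exceeding 12/13 is NP-hard and that exceeding 0.87461 is Unique-Games-hard. As the no-purchase weights tend to one, the best achievable ratio tends to that of the maximum directed cut problem.

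## 1. Introduction

An online seller who does not carry a requested product can still decide which substitutes to display. Nip, Wang and Wang (2017) describe this situation by the Markov chain choice model with single transition (MCST). The seller chooses an assortment and, for each omitted product, a recommended subset of that assortment. Omitting a product steers its customers toward more profitable items, but it also removes a substitute that could be shown to other customers.

For general instances, Nip et al. prove two main results. Their Theorem 3 says that maximizing revenue is strongly NP-hard, even with at most two transitions from each product. Their Theorem 6 says that the best revenue-ordered assortment earns a fraction

$$
\max\Big\{\frac1d,\ \frac{1}{1+\ln(1/u)}\Big\} \tag{1}
$$

of the optimum, where $d$ is the number of distinct revenues and $u=r_{\min}/r_{\max}$. They also show that revenue-ordered assortments admit no constant guarantee. These results leave room for anything between an approximation scheme and logarithmic hardness.

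We strengthen both results and show that the best polynomial-time ratio is a constant strictly between $1/2$ and $1$, under standard complexity assumptions. Our contributions are as follows.

1. A randomized algorithm that examines each product once, in revenue order, earns at least half of the optimum using a linear number of arithmetic operations. It can be derandomized in polynomial time (Theorem 4).
2. Our main result (Theorem 5) is a randomized polynomial-time algorithm with ratio
$$
\max\Big\{0.505+0.215\,u,\ \frac{1+3u}{4}\Big\}.
$$
This exceeds (1) whenever $u<1$.
3. The MCST problem is at least as hard to approximate as the maximum directed cut problem. It has no approximation scheme unless P = NP, even with three distinct revenues and two transitions from each product (Theorem 3).
4. The hardness bound becomes exact as the no-purchase weights approach one. It is exact for the two product nonparametric model (Theorem 2).

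We do not determine the optimal constant for general instances. A gap between 0.505 and 0.87461 remains.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 treats large no-purchase weights, and Section 5 treats the general case. Section 6 concludes. All proofs appear in the Appendix.

## 2. Related Work

The MCST model is a variant of the Markov chain choice model of Blanchet et al. (2016). The bound (1) parallels a result of Berbeglia and Joret (2020) for regular choice models. According to its abstract, the journal version of the MCST paper (Nip et al. 2021) adds approximation algorithms for special cases with bounded transitions or bounded recommended sets. Our theorem numbers refer to the 2017 version. We know of no published constant guarantee for general instances. A ratio of $1/4$ does follow readily from offering each product with probability $1/2$, by the sampling property of subadditive functions (see Feige 2009).

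The closest structural work is by Udwani (2021), who studies the customization problem of El Housni and Topaloglu (2023). He shows that the optimal multinomial logit revenue has decreasing marginal values when products are added in decreasing order of revenue. Our Lemma 2 is an explicit form of this *submodular order* property, and Lemma 4(b) is a standard consequence of it. His algorithms concern monotone objectives. The MCST objective is not monotone, because offering a product prevents its customers from being redirected.

Our one-pass algorithm is in the spirit of the double greedy algorithm of Buchbinder et al. (2015) and the online cut algorithm of Bar-Noy and Lampis (2012). Its analysis uses an affine rounding rule of the type introduced by Trevisan (1998). The derandomization follows Buchbinder and Feldman (2018).

Cut problems have appeared in assortment optimization before, for example in Ghuge et al. (2022). Feldman et al. (2019) study short preference lists, which include the two product model. Directed cut is APX-hard on acyclic graphs (Lampis et al. 2011), and some acyclic graphs have no cut much larger than a quarter of the arcs (Alon et al. 2007). Our reduction combines three known ideas:

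- composition with a fixed acyclic graph (Lee 2015);
- averaging over scales (Guruswami et al. 2008);
- geometrically growing prices (Khandekar et al. 2009, Aouad et al. 2018).

## 3. Model

There are products $\mathcal N=\{1,\dots,n\}$ with revenues $r_1\ge\dots\ge r_n\ge0$, where $r_1>0$. We write $u=r_n/r_1$. A customer arrives at product $j$ with probability $\lambda_j$. Each product $j$ has transition weights $v_{ji}\ge0$, for $i\in\mathcal N\cup\{0\}$, that sum to one. The index $0$ denotes no purchase. All data are rational.

If $j$ is offered, its customers buy it. Otherwise the seller recommends a set $R$ of offered products and earns

$$
\mathrm{Rev}_j(R)=\frac{\sum_{i\in R}r_iv_{ji}}{v_{j0}+\sum_{i\in R}v_{ji}}
$$

per customer, with the convention $0/0=0$. Let $g_j(S)=\max_{R\subseteq S}\mathrm{Rev}_j(R)$. This function is nondecreasing in $S$. It is easy to evaluate, because a revenue-ordered subset of $S$ attains the maximum (Talluri and van Ryzin 2004). The MCST problem is

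$$
\mathrm{OPT}=\max_{S\subseteq\mathcal N}\mathbf R(S),\qquad
\mathbf R(S)=\sum_{j\in S}\lambda_jr_j+\sum_{j\notin S}\lambda_jg_j(S).
$$

A $\beta$-approximation is an algorithm whose output satisfies $\mathbb E\,\mathbf R(S)\ge\beta\,\mathrm{OPT}$.

The known $1/2$-approximation for submodular maximization does not apply here, as the next example shows.

**Example 1.** Let $(r_1,r_2,r_3,r_4)=(2,2,1,0)$, $\lambda_4=1$ and $(v_{41},v_{42},v_{43},v_{40})=(1,1,9,1)/12$. Then $\mathbf R(\{3\})=9/10$, $\mathbf R(\{1,3\})=\mathbf R(\{2,3\})=1$ and $\mathbf R(\{1,2,3\})=4/3$. Product 2 adds $1/10$ to $\{3\}$ but adds $1/3$ to $\{1,3\}$. Hence $\mathbf R$ is not submodular. □

## 4. Large No-Purchase Weights

We begin with instances in which customers seldom accept a substitute. They are closely tied to the maximum directed cut problem (Max-Dicut). Its input is a loopless digraph with nonnegative arc weights. The goal is to find a vertex set $X$ maximizing $\mathrm{cut}(X)$, the total weight of arcs that enter $X$ from outside. We use the following known results.

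**Theorem 1 (known results on cuts).**

(a) *Max-Dicut has a randomized polynomial-time $0.874$-approximation* (Brakensiek et al. 2023, Theorem 1.3).

(b) *It is NP-hard to approximate Max-Dicut within any constant greater than $12/13$, or undirected Max-Cut within any constant greater than $16/17$* (Håstad 2001, Trevisan et al. 2000).

(c) *Under the Unique Games Conjecture, it is NP-hard to approximate Max-Dicut within any constant greater than $0.87461$* (Brakensiek et al. 2023, Theorem 1.2).

A recent preprint (OpenAI 2026) presents a proof of the Unique Games Conjecture. We keep the conjecture as an explicit hypothesis wherever it is used.

Any function of the form

$$
X\mapsto\sum_{i\in X}B_i+\sum_{j\notin X,\ i\in X}w_{ji},\qquad B_i,\,w_{ji}\ge0, \tag{2}
$$

is a Max-Dicut objective. To see this, add a vertex with an arc of weight $B_i$ to each $i$. No arc enters the new vertex, so it can always be left outside $X$. One function of this form is

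$$
\mathbf P(S)=\sum_{j\in S}\lambda_jr_j+\sum_{j\notin S,\ i\in S}\lambda_jv_{ji}r_i ,
$$

the revenue in the two product nonparametric model. If $v_{j0}\ge\gamma>0$ for all $j$, then every denominator in $\mathrm{Rev}_j$ lies in $[\gamma,1]$. Therefore

$$
\mathbf P(S)\le\mathbf R(S)\le\mathbf P(S)/\gamma . \tag{3}
$$

Thus cut algorithms apply directly, and we claim no novelty for this direction. The converse needs an argument, because profitable transitions lead to higher revenues and so form an acyclic graph. The next lemma shows that acyclicity does not make the problem easier.

**Lemma 1.** *Fix an integer $q\ge2$. Consider instances in which $v_{j0}\ge1-1/q$ for all $j$ and every revenue has the form $q^{2t}$ with integer $0\le t<2^{q^2}$. A polynomial-time $\beta$-approximation for maximizing $\mathbf R$, or $\mathbf P$, on these instances yields a polynomial-time $(\beta-16/q)$-approximation for Max-Dicut. The reduction is deterministic.*

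Let $\alpha^*$ be the supremum of the ratios achieved for Max-Dicut by randomized polynomial-time algorithms. Define $\alpha^*(\gamma)$ in the same way for MCST instances with $v_{j0}\ge\gamma$ for all $j$.

**Theorem 2.** *For every $\gamma\in(0,1)$, we have $\gamma\alpha^*\le\alpha^*(\gamma)\le\alpha^*$. The corresponding supremum for the two product nonparametric model equals $\alpha^*$.*

By Theorem 1, $\alpha^*$ lies in $[0.874,\,0.87461]$ if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 5. General Case

We now allow arbitrary transition weights. We first record the limits on what an algorithm can achieve.

**Theorem 3.**

(a) *It is NP-hard to approximate the MCST problem within any constant $\beta>12/13$. Under the Unique Games Conjecture, the same holds for any $\beta>0.87461$. Both statements hold with $d$ and $1/u$ bounded by constants that depend only on $\beta$.*

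(b) *It is NP-hard to approximate the problem within any constant $\beta>84/85$, even if there are three distinct revenues and each product transits to at most two products.*

The rest of this section develops algorithms. Section 5.1 derives two upper bounds on the optimum. Section 5.2 uses them to analyze a one-pass algorithm, and Section 5.3 presents the main result.

### 5.1. Marginal Revenues

Write $S_{<i}=S\cap\{1,\dots,i-1\}$. Let $h_j(S)=g_j(S_{<j})$ be the revenue available to a customer of $j$ from earlier products. For $i<j$, define

$$
m_{ji}(S)=g_j(S_{<i}\cup\{i\})-g_j(S_{<i}),\qquad w_{ji}(S)=\lambda_jm_{ji}(S).
$$

These two quantities depend only on $S_{<i}$. By telescoping,

$$
h_j(S)=\sum_{i\in S,\ i<j}m_{ji}(S). \tag{4}
$$

**Lemma 2 (cf. Udwani 2021).** *For $i<j$,*

$$
m_{ji}(S)=\frac{v_{ji}\,\big(r_i-g_j(S_{<i})\big)^+}{v_{j0}+v_{ji}+\sum_{k\in S_{<i}}v_{jk}} .
$$

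*In particular, $m_{ji}(S)\ge m_{ji}(S')\ge0$ whenever $S\subseteq S'$.*

Nothing is lost by recommending only earlier products.

**Lemma 3.** *There is an optimal assortment $O$ such that $g_j(O)=h_j(O)>r_j$ for all $j\notin O$.*

Fix such an $O$ from now on. Evaluating all marginal revenues at the full assortment gives a function of the form (2):

$$
\mathbf D(X)=\sum_{i\in X}\lambda_ir_i+\sum_{i<j:\ i\in X,\ j\notin X}w_{ji}(\mathcal N).
$$

**Lemma 4.** *For all $X,S\subseteq\mathcal N$:*

(a) $\mathbf D(X)\le\mathbf R(X)$;

(b) $\displaystyle \mathrm{OPT}\le\sum_{i\in O}\lambda_ir_i+\sum_{i<j:\ i\in O\cup S,\ j\notin O}w_{ji}(S)$;

(c) $\displaystyle \mathrm{OPT}-\mathbf D(O)\le\sum_{i<j:\ i\notin O,\ j\notin O}w_{ji}(S)$.

Part (b) suffices for the ratio $1/2$. Part (c) allows us to go further. It charges the revenue missed by $\mathbf D$ to pairs of products that both lie outside $O$.

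### 5.2. A One-Pass Algorithm

We decide on the products in the order $1,\dots,n$. When product $i$ is reached, the earlier decisions determine three numbers:

$$
B_i=\lambda_ir_i,\qquad A_i=\lambda_ih_i(S),\qquad M_i=\sum_{j>i}w_{ji}(S).
$$

The customers of $i$ bring $B_i$ if it is offered and at least $A_i$ if it is not. The number $M_i$ is the value of $i$ as a substitute, counted as if all later products were omitted.

The algorithm has parameters $(a,\eta)$, and we put $s=1-2a$ and $c=4as$. We use two settings.

| Setting | $a$ | $\eta$ | $s$ | $c$ |
|---|---|---|---|---|
| I | $1/4$ | $0$ | $1/2$ | $1/2$ |
| II | $2/9$ | $13/486$ | $5/9$ | $40/81$ |

For $p\in[0,1]$, define

$$
\begin{aligned}
L_{i,0}(p)&=(p-a)B_i+(a-p)A_i+M_i\min\{ap,\ (1-a-c)p-\eta\},\\
L_{i,1}(p)&=(p-a-c)B_i+(1-a-p)A_i+M_i\min\{ap,\ (1-a)p-c\}.
\end{aligned}
$$

These functions are lower bounds on the surplus, in our analysis, from offering $i$ with probability $p$. The first applies when $i\notin O$ and the second when $i\in O$. The algorithm does not know $O$, so it makes both nonnegative.

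**Lemma 5.** *In either setting, for all $A_i,B_i,M_i\ge0$, there is a $p\in[0,1]$ with $L_{i,0}(p)\ge0$ and $L_{i,1}(p)\ge0$.*

Finding this $p$ amounts to solving four linear inequalities in one variable.

---

**Algorithm 1. One-Pass Algorithm**

1. Set $S:=\emptyset$.
2. For $i=1,\dots,n$:
   - compute $A_i$, $B_i$ and $M_i$;
   - find $p_i\in[0,1]$ with $L_{i,0}(p_i)\ge0$ and $L_{i,1}(p_i)\ge0$;
   - add $i$ to $S$ with probability $p_i$.
3. Return $S$ with its optimal recommended sets.

---

**Theorem 4.** *Let $\nu$ be the number of positive transition weights. In either setting, Algorithm 1 uses $O(n+\nu)$ arithmetic operations and satisfies*

$$
\mathbb E\,\mathbf R(S)\ \ge\ c\,\mathrm{OPT}+\eta\big(\mathrm{OPT}-\mathbf D(O)\big)+a\sum_{j}\lambda_jr_j. \tag{5}
$$

*In particular, Setting I earns at least $\frac12\mathrm{OPT}+\frac14\sum_j\lambda_jr_j$. This last bound can also be attained deterministically in polynomial time.*

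### 5.3. A Performance Bound above One Half

Setting II has a slightly smaller value of $c$, but it earns a bonus when $\mathbf D(O)$ is small. When $\mathbf D(O)$ is large, a directed cut algorithm does well. The better of the two outputs therefore beats one half.

We add a third candidate for instances whose revenues are close together, where (1) is itself close to one.

**Lemma 6.** *Suppose $u>0$. Let $Z$ contain each product independently with probability $1/2$, and let $Z^+=Z\cup\{j:\ g_j(Z)<r_j\}$. Then $\mathbb E\,\mathbf R(Z^+)\ge\frac{1+3u}{4}\,\mathrm{OPT}$.*

---

**Algorithm 2. Combined Algorithm**

1. Run Algorithm 1 in Setting II.
2. Apply the algorithm of Theorem 1(a) to $\mathbf D$.
3. Draw $Z^+$ as in Lemma 6.
4. Among the three assortments, return one with the largest revenue $\mathbf R$.

---

**Theorem 5.** *Algorithm 2 runs in polynomial time. On every MCST instance, its expected revenue is at least*

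$$
\max\Big\{0.505+0.215\,u,\ \frac{1+3u}{4}\Big\}\cdot\mathrm{OPT}.
$$

**Corollary 1.** *The ratio in Theorem 5 is strictly larger than (1) whenever the revenues are not all equal.*

**Remark.** The proof of Theorem 1(a) is computer assisted, but exceeding one half does not depend on it. A Max-Dicut algorithm with ratio $\alpha$ gives the ratio $253/(486+13/\alpha)$ here, which is above $1/2$ for every $\alpha>13/20$. The $0.796$-approximation of Goemans and Williamson (1995) already gives $0.503$. □

## 6. Conclusion

The loss in the revenue-ordered bound is not inherent in the MCST model. Processing products in revenue order, while allowing some to be skipped, secures half of the optimum on every instance. One directed cut computation raises the guarantee to 0.505. In the other direction, the problem is at least as hard to approximate as Max-Dicut, and this bound becomes exact for large no-purchase weights.

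The main open problem is the optimal constant for general instances. We do not expect 0.505 to be best possible, since our second candidate replaces each $g_j$ by a single linear function. It would also be useful to know whether the general problem is strictly harder than Max-Dicut, and how the one-pass algorithm performs on data.

## Appendix

In the reductions, the arrival weights $\lambda_j$ need not sum to one. Normalizing them multiplies the revenue of every assortment by the same factor.

**Proof of Lemma 1.** Take a Max-Dicut instance on a vertex set $V$, with arc weights $\omega_{xy}$ that sum to one. Its optimum $C^*$ is at least $1/4$, as a uniformly random set shows.

*Step 1: an acyclic instance.* Put $L=q^2$ and $T=\{0,\dots,2^L-1\}$. For $0\le\ell\le L$, split $T$ into $2^\ell$ consecutive blocks of equal size, called the blocks of level $\ell$. Write $I^-$ and $I^+$ for the lower and upper halves of a block $I$.

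Choose $\ell\in\{0,\dots,L-1\}$ uniformly, and then a uniform block $I$ of level $\ell$. Choose $t\in I^-$ and $t'\in I^+$ uniformly and independently. Let $\mu(t,t')$ be the probability of the resulting pair. On the vertex set $V\times T$, give the arc from $(x,t)$ to $(y,t')$ the weight $\omega_{xy}\mu(t,t')$. Denote these weights by $W_{kk'}$ and the new cut function by $\mathrm{cut}'$. The weights sum to one, every arc of positive weight increases the second coordinate, and

$$
\mathrm{cut}'(X\times T)=\mathrm{cut}(X)\quad\text{for all }X\subseteq V. \tag{6}
$$

*Step 2: decoding.* Given $S\subseteq V\times T$, let $\phi_x(I)$ be the fraction of $t\in I$ with $(x,t)\in S$. Write $\phi_x(I^\pm)=\phi_x(I)\pm\Delta_x(I)$. For fixed $x$, let $Q_\ell$ be the average of $\phi_x(I)^2$ over the blocks of level $\ell$. Then $Q_{\ell+1}-Q_\ell$ is the average of $\Delta_x(I)^2$ over those blocks. Moreover,

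$$
Q_L-Q_0=\phi_x(T)-\phi_x(T)^2\le\tfrac14 .
$$

For the random block $I$ of Step 1, it follows that $\mathbb E\,\Delta_x(I)^2\le1/(4L)$. Hence $\mathbb E|\Delta_x(I)|\le1/(2q)$. Since all the values $\phi_x(\cdot)$ lie in $[0,1]$,

$$
\mathrm{cut}'(S)=\mathbb E\sum_{x,y}\omega_{xy}\big(1-\phi_x(I^-)\big)\phi_y(I^+)
\le\mathbb E\sum_{x,y}\omega_{xy}\big(1-\phi_x(I)\big)\phi_y(I)+\frac1q .
$$

Select a block that maximizes the last sum. That sum is affine in each $\phi_x(I)$, so these values can be rounded to $0$ or $1$ one at a time without decreasing it. In polynomial time we obtain a set $X\subseteq V$ with

$$
\mathrm{cut}(X)\ge\mathrm{cut}'(S)-1/q. \tag{7}
$$

*Step 3: the MCST instance.* Make each $k=(x,t)$ a product with revenue $r_k=q^{2t}$. Put $W_k=\sum_{k'}W_{kk'}$ and $\lambda_k=W_k/(qr_k)$. If $W_k=0$, set $v_{k0}=1$. Otherwise set

$$
v_{kk'}=\frac{W_{kk'}}{\lambda_kr_{k'}},\qquad v_{k0}=1-\sum_{k'}v_{kk'} .
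$$

Whenever $W_{kk'}>0$ we have $r_{k'}\ge q^2r_k$, so $v_{kk'}\le W_{kk'}/(qW_k)$. Thus $v_{k0}\ge1-1/q$.

By construction, $\lambda_kv_{kk'}r_{k'}=W_{kk'}$ and $\sum_k\lambda_kr_k=1/q$. Every denominator in $\mathrm{Rev}_k$ lies in $[1-1/q,1]$. Therefore

$$
\mathrm{cut}'(S)\le\mathbf P(S)\le\mathbf R(S)\le\frac1q+\frac{\mathrm{cut}'(S)}{1-1/q}\le\mathrm{cut}'(S)+\frac3q. \tag{8}
$$

By (6) and (8), the maxima of $\mathbf P$ and $\mathbf R$ are both at least $C^*$. By (7) and (8), decoding the output of a $\beta$-approximation for either objective gives

$$
\mathbb E\,\mathrm{cut}(X)\ge\beta C^*-4/q\ge(\beta-16/q)\,C^*. \qquad\square
$$

**Proof of Theorem 2.** The function $\mathbf P$ has the form (2). An $\alpha$-approximation for Max-Dicut is therefore an $\alpha$-approximation for $\mathbf P$, and by (3) it is a $\gamma\alpha$-approximation for $\mathbf R$. For the upper bounds, apply Lemma 1 with $q\ge1/(1-\gamma)$ and let $q$ tend to infinity. □

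**Proof of Theorem 3.** Part (a) follows from Theorem 1(b), Theorem 1(c) and Lemma 1 with a sufficiently large constant $q$.

For part (b), we use the gadget of Nip et al. (2017) with different parameters. Take an undirected graph with edge weights $\omega_e$ that sum to one, and let $\deg(x)$ denote weighted degree. Let $C(X)$ be the weight of edges with exactly one endpoint in $X$. Its maximum $C^*$ is at least $1/2$. Fix a large integer $K$ and create the following products.

- A product $z$ has revenue $K$, arrival weight $0$ and $v_{z0}=1$.
- Each vertex $x$ is a product with revenue $1$, arrival weight $\deg(x)/(2K)$ and $v_{xz}=1$.
- Each edge $e=\{x,y\}$ is a product with revenue $0$, arrival weight $\omega_e$ and $v_{ex}=v_{ey}=1/2$.

Adding $z$ to an assortment and deleting its edge products does not lower the revenue. For a set $X$ of vertices,

$$
\mathbf R(X\cup\{z\})=\sum_e\omega_e\Big(\mathbf 1[e\cap X\ne\emptyset]+\tfrac12|e\setminus X|\Big)+\sum_{x\in X}\frac{\deg(x)}{2K}.
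$$

The expression in parentheses equals $3/2$ on cut edges and $1$ on all other edges. The last sum lies in $[0,1/K]$. A $\beta$-approximation therefore yields a set $X$ with

$$
1+\tfrac12C(X)+\tfrac1K\ge\beta\big(1+\tfrac12C^*\big).
$$

Using $C^*\ge1/2$, we get $C(X)\ge(5\beta-4-4/K)\,C^*$. If $\beta>84/85$ and $K$ is large, this ratio exceeds $16/17$. The claim follows from Theorem 1(b). □

**Proof of Lemma 2.** Products of weight zero do not affect $\mathrm{Rev}_j$. If $v_{ji}=0$, both sides of the formula vanish. So assume $v_{ji}>0$, and let $U$ be the set of $k\in S_{<i}$ with $v_{jk}>0$. For $k\notin R$ with $v_{jk}>0$,

$$
\mathrm{Rev}_j(R\cup\{k\})=(1-\theta)\,\mathrm{Rev}_j(R)+\theta r_k,\qquad
\theta=\frac{v_{jk}}{v_{j0}+v_{jk}+\sum_{l\in R}v_{jl}}\in(0,1]. \tag{9}
$$

Hence $g_j(U\cup\{i\})\le\max\{g_j(U),r_i\}$. If $r_i\le g_j(U)$, both sides of the formula are again zero.

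Otherwise, every subset of $U\cup\{i\}$ has value at most $r_i$, while every product in $U\cup\{i\}$ has revenue at least $r_i$. By (9), adding such a product to such a subset never lowers its value. Thus $g_j(U)=\mathrm{Rev}_j(U)$ and $g_j(U\cup\{i\})=\mathrm{Rev}_j(U\cup\{i\})$, and (9) gives the formula.

As $S$ grows, the numerator in the formula cannot increase and the denominator cannot decrease. This proves the last assertion. □

**Proof of Lemma 3.** Let $O$ be an optimal assortment of maximum cardinality, and let $j\notin O$. If $g_j(O)\le r_j$, then adding $j$ would not lower the revenue, because every $g_k$ is nondecreasing. So $g_j(O)>r_j$.

Let $R\subseteq O$ be an inclusion-minimal set with $\mathrm{Rev}_j(R)=g_j(O)$. Suppose that $R$ contains some $k>j$. Minimality gives $v_{jk}>0$ and $\mathrm{Rev}_j(R\setminus\{k\})<g_j(O)$. Also $r_k\le r_j<g_j(O)$. Then (9) gives $\mathrm{Rev}_j(R)<g_j(O)$, a contradiction. Hence $R\subseteq O_{<j}$ and $h_j(O)=g_j(O)$. □

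**Proof of Lemma 4.** We use (4) and Lemma 2 throughout. For $j\notin X$,

$$
g_j(X)\ge h_j(X)\ge\sum_{i\in X,\ i<j}m_{ji}(\mathcal N).
$$

For $j\notin O$, Lemma 3 gives

$$
g_j(O)=h_j(O)\le h_j(O\cup S)\le\sum_{i\in O\cup S,\ i<j}m_{ji}(S)
$$

and

$$
g_j(O)=h_j(O)\le h_j(\mathcal N)\le\sum_{i\in O,\ i<j}m_{ji}(\mathcal N)+\sum_{i\notin O,\ i<j}m_{ji}(S).
$$

Multiplying these three bounds by $\lambda_j$ and summing over $j$ gives (a), (b) and (c), respectively. □

**Proof of Lemma 5.** We drop the index $i$. Each of $L_0$ and $L_1$ is the minimum of two affine functions of $p$. By the minimax theorem, it suffices to show that every convex combination of these four affine functions is nonnegative at some $p\in[0,1]$.

Let $\xi$ be the total weight on the two functions that define $L_1$. The combination is at least $(1-\xi)L_0+\xi L_1$. Take $p=a+s\xi$, which lies in $[a,1-a]$. The coefficient of $A$ then vanishes, and

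$$
(1-\xi)L_0(p)+\xi L_1(p)=(s-c)\,\xi B+M\Phi,
$$

where

$$
\Phi=(1-\xi)\min\{ap,\ (1-a-c)p-\eta\}+\xi\min\{ap,\ (1-a)p-c\}.
$$

Since $s\ge c$ in both settings, it remains to prove $\Phi\ge0$. There are three cases.

*Case 1: the second minimum equals $ap$.* That minimum is nonnegative. The first minimum is also nonnegative, because $p\ge a$ and $(1-a-c)a\ge\eta$. The last inequality reads $1/16\ge0$ in Setting I and $46/729\ge13/486$ in Setting II.

*Case 2: the minima equal $ap$ and $(1-a)p-c$.* Then

$$
\Phi=p(a+s\xi)-c\xi=(a+s\xi)^2-4as\xi=(a-s\xi)^2\ge0 .
$$

*Case 3: the minima equal $(1-a-c)p-\eta$ and $(1-a)p-c$.* Comparing with Case 2 gives

$$
\Phi=(a-s\xi)^2+(1-\xi)\big((s-c)p-\eta\big).
$$

In Setting I the second term is zero. In Setting II,

$$
1458\,\Phi=18(2-5\xi)^2+(1-\xi)(50\xi-19)=400\xi^2-291\xi+53 .
$$

The discriminant of this quadratic is $84681-84800<0$, so $\Phi>0$. □

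**Proof of Theorem 4.** Let $S$ be the output, and abbreviate $w_{ji}=w_{ji}(S)$. Let $X_i$ and $o_i$ be the indicators of $i\in S$ and $i\in O$. The numbers $A_i$ and $w_{ji}$, for $j>i$, are determined by $X_1,\dots,X_{i-1}$.

*Revenue bound.* Put $b_j=1-a-so_j$, so that $b_j=a$ for $j\in O$ and $b_j=1-a$ otherwise. By (4), $A_j=\sum_{i<j}X_iw_{ji}$. Hence $\sum_jb_jA_j=\sum_iX_i\sum_{j>i}b_jw_{ji}$. Since $g_i\ge h_i$,

$$
\begin{aligned}
\mathbf R(S)&\ge\sum_i\big[X_iB_i+(1-X_i)A_i\big]\\
&=\sum_i\Big[X_iB_i+(a+so_i-X_i)A_i+X_i\sum_{j>i}b_jw_{ji}\Big].
\end{aligned}\tag{10}
$$

Let $H$ be the right-hand side of (5). Parts (b) and (c) of Lemma 4 hold for every realization of $S$. They give

$$
H\le\sum_i\Big[(a+co_i)B_i+\sum_{j>i}(1-o_j)\big(co_i+(1-o_i)(cX_i+\eta)\big)w_{ji}\Big]. \tag{11}
$$

Subtracting (11) from (10) yields $\mathbf R(S)-H\ge\sum_i\Gamma_i(X_i)$, where

$$
\Gamma_i(z)=(z-a-co_i)B_i+(a+so_i-z)A_i+\sum_{j>i}\kappa_{ji}(z)\,w_{ji}
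$$

and

$$
\kappa_{ji}(z)=
\begin{cases}
az, & j\in O,\\
(1-a)z-c, & j\notin O,\ i\in O,\\
(1-a-c)z-\eta, & j\notin O,\ i\notin O.
\end{cases}
$$

The numbers $w_{ji}$, for $j>i$, are nonnegative and sum to $M_i$. Therefore $\Gamma_i(z)\ge L_{i,o_i}(z)$ for all $z\in[0,1]$. The function $\Gamma_i$ is affine, and its coefficients are fixed before $X_i$ is drawn. It follows that

$$
\mathbb E\big[\Gamma_i(X_i)\mid X_1,\dots,X_{i-1}\big]=\Gamma_i(p_i)\ge L_{i,o_i}(p_i)\ge0 . \tag{12}
$$

Taking expectations and summing over $i$ proves (5).

*Running time.* At step $i$, store $g_j(S_{<i})$ and $v_{j0}+\sum_{k\in S_{<i}}v_{jk}$ for each $j\ge i$. By Lemma 2, computing $M_i$ and updating the stored values takes a constant number of operations for each $j$ with $v_{ji}>0$. The rest of the step takes a constant number of operations. The total is $O(n+\nu)$.

*Derandomization.* In Setting I, both minima equal their second arguments on $[0,1]$. So $L_{i,0}$ and $L_{i,1}$ are affine there. Maintain an explicit distribution $(\pi_\sigma)$ over partial assortments $\sigma$. At step $i$, choose inclusion probabilities $(p_\sigma)$ at a vertex of the polytope

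$$
0\le p_\sigma\le1,\qquad \sum_\sigma\pi_\sigma L^\sigma_{i,o}(p_\sigma)\ge0\quad(o=0,1).
$$

This polytope is nonempty by Lemma 5. A vertex has at most two fractional coordinates, so the support grows by at most two in each step. In the variables $\pi_\sigma p_\sigma$, the constraint matrix has polynomial encoding length and the numbers $\pi_\sigma$ appear only on the right-hand side. Thus each step adds only polynomially many bits to a common denominator of the probabilities.

Inequality (12) still holds after averaging over $\sigma$, and this is all that (5) requires. The best of the at most $2n+1$ final assortments therefore attains the bound. □

**Proof of Lemma 6.** Scale the revenues so that $r_n=1$ and $r_1=1/u$. Under $Z^+$, a customer of any product $j$ brings at least $r_j$. If $j\notin Z$, that customer brings at least $\max\{r_j,g_j(Z)\}$. In particular, customers of products in $O$ bring at least as much as they do under $O$.

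Now fix $j\notin O$. Let $t=g_j(O)>0$, and let $R\subseteq O$ attain this value. Put

$$
G=v_{j0}+\sum_{i\in R}v_{ji}>0,\qquad Y=\sum_{i\in R\cap Z}v_{ji}(r_i-1)-v_{j0}.
$$

If $Y>0$, then

$$
\mathrm{Rev}_j(R\cap Z)-1=\frac{Y}{v_{j0}+\sum_{i\in R\cap Z}v_{ji}}\ge\frac YG .
$$

So $\max\{1,g_j(Z)\}\ge1+Y/G$ in all cases. From $t\le r_1(1-v_{j0}/G)$ we get $v_{j0}/G\le1-ut$. Hence

$$
1+\frac{\mathbb EY}{G}=1+\frac{t-1}{2}-\frac{v_{j0}}{2G}\ge\frac{(1+u)\,t}{2}.
$$

Since $j\notin R$, the variable $Y$ is independent of the event $j\in Z$. The expected revenue from a customer of $j$ is therefore at least

$$
\frac12+\frac{(1+u)\,t}{4}\ge\frac{(1+3u)\,t}{4},
$$

where we used $ut\le1$. Multiplying by $\lambda_j$ and summing over all products proves the lemma. □

**Proof of Theorem 5.** Every step of Algorithm 2 takes polynomial time. Let $\mathrm{ALG}$ be its expected revenue, which is at least the expected revenue of each candidate. By Theorem 1(a) and Lemma 4(a),

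$$
\mathrm{ALG}\ge0.874\,\mathbf D(O).
$$

Since $\mathrm{OPT}\le r_1$, we have $\sum_j\lambda_jr_j\ge r_n\ge u\,\mathrm{OPT}$. Multiplying (5) by 486 in Setting II gives

$$
486\,\mathrm{ALG}\ge(253+108u)\,\mathrm{OPT}-13\,\mathbf D(O).
$$

As $13/0.874<14.9$, these two inequalities imply

$$
\mathrm{ALG}\ge\frac{253+108u}{500.9}\,\mathrm{OPT}\ge(0.505+0.215u)\,\mathrm{OPT}.
$$

The other term in the maximum follows from Lemma 6 when $u>0$. It is smaller than 0.505 when $u=0$. □

**Proof of Corollary 1.** If the revenues are not all equal, then $u<1$ and $1/d\le1/2$. Let $\psi(u)=1/(1-\ln u)$, with $\psi(0)=0$. For $u\le1/e$ we have $\psi(u)\le1/2<0.505$. On $[1/e,1]$ the function $\psi$ is convex, because

$$
\psi''(u)=\frac{1+\ln u}{u^2(1-\ln u)^3}\ge0 .
$$

It equals $(1+3u)/4$ at $u=1$ and is strictly smaller at $u=1/e$. Hence $\psi(u)<(1+3u)/4$ on $[1/e,1)$. □
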